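\documentclass[journal]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm, mathtools, cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathcal C}
\newcommand{\B}{\mathcal B}
\newcommand{\Sp}{\mathcal S}
\newcommand{\T}{\mathcal T}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\Pe}{P_{\mathrm e}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\myqed}{\hfill$\blacktriangle$}

\begin{document}

\title{Reliability of Duplication Channels\\Above the Zero-Error Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kova\v{c}evi\'c determined the zero-error capacity $C_0$ of the $q$-ary channel that follows each symbol by up to $r$ copies of the last $\ell$ symbols. We prove a lower bound on the error probability of all codes of higher rate, assuming that the numbers of copies are i.i.d.\ with positive probabilities $p_0,\ldots,p_r$. The bound is the sphere-packing exponent with its slope restricted to an explicit number $\theta$. If $\theta\le1$, it meets the random-coding bound and determines the reliability function at \emph{every} rate, although the Shannon capacity strictly exceeds $C_0$. For a fixed duplication law, this happens for each $\ell$ once $q$ is large, and for each $q>1/p_0$ once $\ell$ is large. For $q=4$, $r=1$ and $p_1$ near $2/5$, the reliability function is determined for every $\ell$. If $\theta>1$, the two bounds differ by a factor of at most $\theta$. For $r=1$, fixed $\ell$ and $q\to\infty$, the new bound is asymptotically attained just above $C_0$, uniformly in $p_1$.
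\end{abstract}

\section{Introduction and Preliminaries}
\label{sec:intro}

\IEEEPARstart{F}{ew} fundamental limits are known exactly for channels with synchronization errors \cite{overview}. One of them is the zero-error capacity $C_0$ of the duplication channel with a bounded number of copies per position, a model for oversampling receivers and for tandem duplications in DNA storage. Kova\v{c}evi\'c \cite{kov19} found this capacity, together with zero-error codes of maximum size.

Since those codes are optimal, any gain in rate must be paid for with a positive probability of error. The price is measured by the reliability function $E(R)$, the best exponential decay of the error probability at rate $R$. This function is infinite up to $C_0$ and then jumps to a finite value. The rates just above $C_0$ are usually the hardest to analyze, because the classical upper and lower bounds agree only above a critical rate. A gap remains there even for the four-input typewriter channel with small crossover probability, whose zero-error capacity is elementary \cite{dalai}.

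We show that for a large family of duplication channels there is no gap, so that $E(R)$ can be determined at all rates. The reason is that an input block which is not used by the zero-error code is longer than the block it replaces. This gives a converse which is valid for all channels of \cite{kov19}, and which remains asymptotically tight in regimes where random coding is far from optimal.

This section introduces the model and the notation and reviews earlier work. Section~\ref{sec:main} contains the converse and the exact results. Section~\ref{sec:large} treats large alphabets and long duplications.

\subsection{The Channel Model}
\label{sec:model}

Fix integers $q\ge2$, $\ell\ge1$, $r\ge1$, and positive numbers $p_0,\ldots,p_r$ summing to one. Given an input $\tilde x_1\cdots\tilde x_n$ over $\{0,\ldots,q-1\}$, the $(\ell,r)$-duplication channel writes $c_i$ copies of $\tilde x_{i-\ell+1}\cdots\tilde x_i$ after $\tilde x_i$, for $\ell\le i\le n$. The $c_i$ are independent, with $\Pr\{c_i=k\}=p_k$. When $r=1$ we write $p=p_1$.

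Following \cite{kov19}, we work with the $(\ell,r)$-$0$-insertion channel, which writes $c_i\ell$ zeros after the $i$th symbol, for every $i$. Its inputs are taken from the set $\Sp_q(n)$ of words of length at most $n$ that start with a non-zero symbol. To pass from the first channel to the second, describe a word by its first $\ell$ symbols and the word $1\,x_{\ell+1}\cdots x_n$, where $x_i=\tilde x_i-\tilde x_{i-\ell} \bmod q$. Duplications leave the former intact and insert zeros into the latter \cite{jain,kov19}. The two channels thus differ only in a bounded number of noiselessly transmitted symbols, which affects neither rates nor exponents.

Every input splits uniquely into \emph{blocks} $\sigma0^{u-1}$, with $\sigma\ne0$ and length $u\ge1$. The channel acts independently on the blocks. It keeps $\sigma$ and changes the length $u$ into $u+\ell(c_1+\cdots+c_u)$. We denote the law of the new length by $W_u$. Its support is $\{u,u+\ell,\ldots,(r\ell+1)u\}$. The output law for a whole word $\bx$ is denoted by $W(\cdot|\bx)$.

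\subsection{Definitions and Conventions}
\label{sec:def}

Logarithms are natural. For a code $\C$, let $\Pe(\C)$ be its maximal error probability under the best decoder. The reliability function is
\begin{equation}
 E(R)\defeq\sup\ \limsup_{n\to\infty}\ -\frac1n\log\Pe(\C_n),
\end{equation}
where the supremum is over all sequences of codes $\C_n\subseteq\Sp_q(n)$ with $\liminf\frac1n\log|\C_n|\ge R$. Average error probability gives the same function, as one can discard the worse half of a code.

We recall the solution of the zero-error problem from \cite{kov19}. Let $\B$ be the smallest set that contains $1,\ldots,\ell$ and is closed under $b\mapsto(r\ell+1)b+\ell$. The supports of $W_b$, $b\in\B$, partition the positive integers. The words whose block lengths all lie in $\B$ form an optimal zero-error code, and its rate tends to
\begin{equation}
\label{eq:rho}
 C_0=-\log\rho,\qquad\text{where}\quad(q-1)\sum_{b\in\B}\rho^b=1,\quad\rho>0.
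\end{equation}
Hence $E(R)=\infty$ for $R\le C_0$. By \eqref{eq:rho} and induction on $N$, at most $\rho^{-N}$ of these words have length exactly $N$.

Let $f(u)$ be the element $b\in\B$ with $W_b(u)>0$, and let $f(\bx)$ be the word obtained by applying $f$ to every block length of $\bx$. Words with the same image under $f$ form a \emph{cell}. The \emph{excess} of $\bx$ is the difference in lengths $|\bx|-|f(\bx)|\ge0$.

Throughout, $P$ is a finitely supported distribution of block lengths and $\mu(P)$ is its mean. For a channel $V$ acting on lengths, $I(P,V)$ is the mutual information and $D(V\|W|P)=\sum_uP(u)D(V_u\|W_u)$. For $s>0$ put $\alpha=1/(1+s)$ and
\begin{align}
\label{eq:IsV}
 I_s(P)&\defeq\min_V\Big\{I(P,V)+\frac1sD(V\|W|P)\Big\}\\
\label{eq:IsQ}
 &=\min_Q\sum_uP(u)D_\alpha(W_u\|Q).
\end{align}
Here $Q$ ranges over probability distributions, and
$D_\alpha(W_u\|Q)=\frac1{\alpha-1}\log\sum_yW_u(y)^\alpha Q(y)^{1-\alpha}$
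is the R\'enyi divergence. The quantity $I_s(P)$ is the Augustin--Csisz\'ar information of order $\alpha$ \cite{csiszar}. The second form follows from the first by writing $I(P,V)=\min_Q\sum_uP(u)D(V_u\|Q)$ and minimizing over each $V_u$. Define
\begin{align}
\label{eq:K}
 K(s)&\defeq\sup_P\frac{\log(q-1)+I_s(P)}{\mu(P)},\\
\label{eq:Et}
 E_t(R)&\defeq\sup_{0<s\le t}s\big(K(s)-R\big).
\end{align}
Thus $E_1$ is the random-coding exponent per input symbol, $K(1)$ is the cutoff rate, and removing the restriction $s\le t$ gives the sphere-packing exponent.

By \eqref{eq:IsV}, $K$ is non-increasing, and as $s\downarrow0$ it tends to
\begin{equation}
 C=\sup_P\frac{\log(q-1)+I(P,W)}{\mu(P)}\le\log q .
\end{equation}
This is the Shannon capacity \cite{mitz}, \cite[Thm~1]{kov26}.

\subsection{Related Work and Main Results}

Zero-error codes for unboundedly many copies per position were found by Jain, Farnoud, Schwartz and Bruck \cite{jain}, and for a continuous-time model by Yeung, Cai, Ho and Wagner \cite{yeung}. Mitzenmacher \cite{mitz} expressed the Shannon capacity of sticky channels as a capacity per unit cost, and Cheraghchi and Ribeiro \cite{sharp} derived analytical upper bounds on it.

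More recently, Kova\v{c}evi\'c \cite{kov26} determined the Shannon capacity for several repetition laws of infinite support, in most cases by showing that $C=C_0$. Bouette, Pearson, Con and Ribeiro \cite{bouette} found the same equality in a model with additive noise on the run lengths. When $C=C_0$, the reliability function takes only the values $\infty$ and $0$. The channels considered here always have $C>C_0$ (Proposition~\ref{prop:cutoff}). We know of no earlier determination of $E(R)$ at all rates for a duplication channel with $C>C_0$.

Our results are stated in terms of
\begin{equation}
\label{eq:theta}
 \beta\defeq p_0^{\ell+1}\min_{1\le k\le r}p_k^{1/k},\qquad
 \theta\defeq\frac{\log(1/\beta)}{\ell\,C_0}.
\end{equation}
Theorem~\ref{thm:main} states that $E_1(R)\le E(R)\le E_\theta(R)$ for all $R>C_0$. This determines $E$ when $\theta\le1$, and determines it within a factor $\theta$ otherwise. Proposition~\ref{prop:dna} gives exact results for $q=4$, $r=1$ and every $\ell$, on intervals of $p$. Theorem~\ref{thm:large} shows, for $r=1$, that the upper bound is asymptotically attained near $C_0$ as $q^\ell\to\infty$, provided that $\ell$ is bounded or $p\le1/3$. The binary $(1,1)$-duplication channel has $\theta>4.5$ for all $p$, and for it we obtain only bounds.

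The converse draws on two known ideas. One is the splitting of coordinates in the straight-line bound of Shannon, Gallager and Berlekamp \cite{sgb}. The other is the extraction of a pairwise confusable subcode, used for typewriter channels by Dalai and Polyanskiy \cite[Sec.~IV-A]{dalai}. The new step is to apply them to each composition separately, with a coupling whose cost is proportional to the excess. The achievability arguments are the classical ones, random coding \cite{ck} and expurgation \cite{gallager}.

\section{Communication Above the\\Zero-Error Capacity}
\label{sec:main}

We first bound how well two words of one cell can be told apart. We then derive the bounds on $E(R)$ and examine when they coincide.

\subsection{Confusability Within a Cell}

\begin{lemma}
\label{lem:overlap}
Let $\bx,\bx'$ lie in the same cell and have the same excess $\xi$. Then
\begin{equation}
 \sum_{\bz}\min\big\{W(\bz|\bx),W(\bz|\bx')\big\}\ge\beta^{\xi/\ell}=e^{-\theta C_0\xi}.
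\end{equation}
\end{lemma}
\begin{IEEEproof}
Consider a position at which the two words have blocks of different lengths. Both lengths lie in the support of some $W_b$, so they are $u$ and $u+k\ell$ with $1\le k\le rb\le ru$. Write $k=k_1+\cdots+k_j$, where $1\le k_i\le r$ and $j\le\min\{u,k\}$.

In the shorter block, require that the first $j$ symbols receive $k_1,\ldots,k_j$ copies of $0^\ell$, respectively. This has probability at least $(\min_hp_h^{1/h})^k$. In the longer block, require that the first $j+k\ell$ symbols receive nothing. This has probability at least $p_0^{(\ell+1)k}$. Under these conditions, the constrained symbols of either block produce $j+k\ell$ output symbols, and $u-j$ input symbols remain unconstrained. The two output blocks therefore have the same conditional law.

Impose these conditions at all positions where the blocks differ. As $|\bx|=|\bx'|$, the sum $d$ of the numbers $k$ over the positions where $\bx$ has the longer block equals their sum over the positions where $\bx'$ has the longer block. Also $d\ell\le\xi$, since $k\ell\le u+k\ell-b$ at each position. For either word, the conditions thus hold with probability at least $\beta^d\ge\beta^{\xi/\ell}$. Given the conditions, the two output laws are equal, and the claim follows.
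\end{IEEEproof}

\subsection{The Reliability Function}

The idea of the converse is as follows. Suppose that all codewords have length $n$ and excess $\xi$. They occupy at most $e^{C_0(n-\xi)}$ cells, so two of them share a cell as soon as the rate exceeds $C_0-C_0\xi/n$. By Lemma~\ref{lem:overlap}, the exponent at that rate is at most $\theta C_0\xi/n$. Whatever $\xi$ is, this rate--exponent pair lies on the line of slope $-\theta$ through $(C_0,0)$. A straight line from such a point to the sphere-packing curve cannot be steeper than $-\theta$ and still be positive to the right of $C_0$.

\begin{theorem}
\label{thm:main}
For all $q,\ell,r$, all positive $p_0,\ldots,p_r$, and all $R>C_0$,
\begin{equation}
\label{eq:main}
 E_1(R)\le E(R)\le E_\theta(R)\le\max\{1,\theta\}\,E_1(R).
\end{equation}
In particular, if $\theta\le1$, or equivalently $\beta\ge\rho^\ell$, then
\begin{equation}
\label{eq:exact}
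 E(R)=\begin{cases}\infty,&R\le C_0,\\E_1(R),&R>C_0.\end{cases}
\end{equation}
\end{theorem}
\begin{IEEEproof}
The last inequality in \eqref{eq:main} is clear if $\theta\le1$. If $\theta>1$, it follows from $K(s)\le K(s/\theta)$.

For the first inequality we use the constant-composition random-coding theorem \cite[Thm~10.2]{ck}. For a finite memoryless channel $\tilde W$, a rational input distribution $\tilde P$ and a rate $\tilde R$, it gives codes of composition $\tilde P$, at all large lengths that admit this composition, with rate at least $\tilde R-o(1)$ and maximal-error exponent at least
\[
 \min_{\tilde V}\Big\{D(\tilde V\|\tilde W|\tilde P)+\max\big\{0,I(\tilde P,\tilde V)-\tilde R\big\}\Big\}-o(1).
\]
Take blocks as the letters, with $\sigma$ uniform and the length distributed independently according to a rational $P$. Use $n/\mu(P)-O(1)$ blocks and $\tilde R=\mu(P)R$. A channel $\tilde V$ of finite divergence preserves $\sigma$, so $I(\tilde P,\tilde V)$ is $\log(q-1)$ plus the average over $\sigma$ of the information between the lengths. By \eqref{eq:IsV}, the minimum is then at least $s(\log(q-1)+I_s(P)-\mu(P)R)$ for each $s\in(0,1]$. Dividing by $\mu(P)$ and optimizing gives $E(R)\ge E_1(R)$. Rational $P$ suffice because $I_s$ is continuous on each finite simplex.

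It remains to prove $E(R)\le E_\theta(R)$. Let $\C_n$ be codes with $\liminf\frac1n\log|\C_n|\ge R$, and pass to a subsequence along which $-\frac1n\log\Pe(\C_n)$ tends to its upper limit $E^*$. We shall repeatedly pass to subcodes, keeping the decoder. This does not increase the maximal error probability.

\emph{Step 1: Removing long blocks.}
Fix $R'\in(C_0,R)$ and $L\ge2$, and call a block long if its length exceeds $L$. Classify the codewords by the indices and contents of their long blocks and by the numbers of their blocks of each length $u\le L$. There are at most $n/L$ long blocks, so the number of classes is at most
\[
 (n+1)^L\sum_{j\le n/L}\binom nj^2q^j\le e^{n(\delta_L+o(1))},
\]
where $\delta_L\to0$ as $L\to\infty$. Choose $L$ with $\delta_L<R-R'$ and keep a largest class. The outputs of the long blocks are now independent of the message. We may therefore delete these blocks and let the decoder, now randomized, simulate their outputs.

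We are left with at least $e^{nR'}$ words. They consist of $m$ blocks whose lengths have a common empirical distribution $P_n$ on $\{1,\ldots,L\}$, and $m\mu(P_n)\le n$. Since $(qL)^m\ge e^{nR'}$, we have $m\to\infty$. Passing to a further subsequence, assume $P_n\to P$, and put
\[
 \mu=\mu(P),\qquad\nu=\sum_uP(u)\big(u-f(u)\big).
\]
The code has at least $e^{m\mu R'-o(m)}$ words, and $E^*\le\mathcal E/\mu$, where $\mathcal E=\limsup-\frac1m\log\Pe(\C_n)$.

\emph{Step 2: Splitting the positions.}
Let $\lambda\in[0,1]$, and let $V$ be a channel such that $V_u$ is supported within the support of $W_u$ for all $u\le L$. Suppose that
\begin{equation}
\label{eq:cond}
 \lambda\big(\log(q-1)+I(P,V)\big)+(1-\lambda)C_0(\mu-\nu)<\mu R'.
\end{equation}
In this step and the next we show that
\begin{equation}
\label{eq:claim}
 \mathcal E\le\lambda D(V\|W|P)+(1-\lambda)\theta C_0\nu.
\end{equation}

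Put $m_{u,y}=\lfloor\lambda mP_n(u)V_u(y)\rfloor$, $m_u=\sum_ym_{u,y}$ and $m'=\sum_um_u$. Choose a set $J$ of $m'$ block positions uniformly at random. A given codeword has exactly $m_u$ blocks of length $u$ in $J$, for every $u$, with probability
\[
 \binom m{m'}^{-1}\prod_u\binom{mP_n(u)}{m_u}=e^{-o(m)}.
\]
Fix a set $J$ for which at least this fraction of the codewords have that property, and keep only those.

Their restrictions to the complement $J^c$ also have a common composition of lengths. These restrictions therefore have a common excess $\xi=(1-\lambda)m\nu+o(m)$, and their images under $f$ have a common length $N=(1-\lambda)m(\mu-\nu)+o(m)$. They occupy at most $e^{C_0N}$ cells. Keep the codewords corresponding to a most popular cell. By \eqref{eq:cond}, their number $M$ satisfies
\begin{equation}
\label{eq:M}
 \log M\ge m\lambda\big(\log(q-1)+I(P,V)\big)+m\zeta
\end{equation}
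for some $\zeta>0$ and all large $n$.

\emph{Step 3: Counting errors.}
For a remaining codeword $\bx$, let $\T(\bx)$ be the set of outputs on $J$ in which, for all $u$ and $y$, exactly $m_{u,y}$ blocks of $\bx$ of length $u$ have become blocks of length $y$. The size $T$ of this set and the probability $\omega$ of each of its elements do not depend on $\bx$. By Stirling's formula,
\begin{equation}
\label{eq:T}
 T=e^{m\lambda H(V|P)+o(m)},\quad T\omega=e^{-m\lambda D(V\|W|P)+o(m)},
\end{equation}
where $H(V|P)=\sum_uP(u)H(V_u)$. All elements of $\T=\bigcup_{\bx}\T(\bx)$ have the same composition of lengths. Writing $PV$ for the output distribution, we get
\[
 \log|\T|\le m\lambda\big(\log(q-1)+H(PV)\big)+o(m).
\]
With \eqref{eq:M} and \eqref{eq:T}, this gives $|\T|\le MT/2$ for large $n$.

Let $\epsilon(\bx,\bz)$ be the error probability given that $\bx$ is sent and $\bz$ is received on $J$. Put $\gamma=e^{-\theta C_0\xi}$. Given the input, the outputs on $J$ and $J^c$ are independent. Lemma~\ref{lem:overlap}, applied on $J^c$, therefore yields $\epsilon(\bx,\bz)+\epsilon(\bx',\bz)\ge\gamma$ whenever $\bx\ne\bx'$ and $\bz\in\T(\bx)\cap\T(\bx')$. So for each $\bz$, at most one codeword with $\bz\in\T(\bx)$ has $\epsilon(\bx,\bz)<\gamma/2$. Hence
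\begin{align*}
 \Pe(\C_n)&\ge\frac1M\sum_{\bx}\sum_{\bz\in\T(\bx)}\omega\,\epsilon(\bx,\bz)\\
 &\ge\frac{\omega\gamma}{2M}\big(MT-|\T|\big)\ge\frac{T\omega\gamma}4,
\end{align*}
which proves \eqref{eq:claim}.

\emph{Step 4: Bounding the slope.}
Let $\Gamma\subset\mathbb R^2$ be the convex hull of the points
\begin{align*}
 A&=\big(C_0(\mu-\nu),\ \theta C_0\nu\big),\\
 A_V&=\big(\log(q-1)+I(P,V),\ D(V\|W|P)\big),
\end{align*}
with $V$ ranging over the channels allowed in Step~2. Both coordinates of $A_V$ are convex in $V$. Every point of $\Gamma$ is thus coordinatewise at least some point $\lambda A_V+(1-\lambda)A$. By \eqref{eq:cond} and \eqref{eq:claim}, $\Gamma$ is disjoint from the open quadrant $\{(g,h):g<\mu R',\,h<\mathcal E\}$.

The first coordinate of $A$ is smaller than $\mu R'$. Hence $\mathcal E$ is finite, and a line separating $\Gamma$ from the quadrant is not vertical. It follows that, for some $s\ge0$,
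\begin{equation}
\label{eq:sep}
 \mathcal E\le h+s(g-\mu R')\qquad\text{for all }(g,h)\in\Gamma.
\end{equation}
As $E_\theta\ge0$, we may assume that $\mathcal E>0$. At the point $A_W$, \eqref{eq:sep} shows that $s>0$. At the point $A$ it gives
\[
 0<\mathcal E\le(\theta-s)C_0\nu-s\mu(R'-C_0),
\]
so $s<\theta$. Finally, minimizing \eqref{eq:sep} over the points $A_V$ gives
\[
 \mathcal E\le s\big(\log(q-1)+I_s(P)-\mu R'\big)\le\mu E_\theta(R').
\]
Thus $E^*\le E_\theta(R')\le E_\theta(R)+\theta(R-R')$. Letting $R'\uparrow R$ completes the proof.
\end{IEEEproof}

\subsection{Properties of the Exponent}

We next show that \eqref{eq:exact} is not degenerate: there is always an interval of rates with $0<E(R)<\infty$. The following lemma adapts to our setting the usual two-sided bounds on Gallager's function \cite{gallager,csiszar}. Put $\pi_u\defeq(q-1)\rho^u$, so that $\sum_{b\in\B}\pi_b=1$.

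\begin{lemma}
\label{lem:cert}
Let $s>0$ and $\alpha=1/(1+s)$.
\begin{itemize}
\item[(a)] If a measure $Q$ of total mass $\tau\ge1$ satisfies
\begin{equation}
\label{eq:cover}
 \sum_yW_u(y)^\alpha Q(y)^{1-\alpha}\ge\pi_u^{1-\alpha}
\end{equation}
for all $u$, then $K(s)\le C_0+\log\tau$.
\item[(b)] For non-zero, finitely supported weights $a_u\ge0$, put
\[
 \Phi=\sum_ua_u\pi_u^{1-\alpha},\quad
 \Psi=\sum_y\Big(\sum_ua_uW_u(y)^\alpha\Big)^{1/\alpha},
\]
and $P(u)=a_u\pi_u^{1-\alpha}/\Phi$. Then
\begin{equation}
\label{eq:lower}
 s\big(K(s)-C_0\big)\ge\frac{(1+s)\log\Phi-\log\Psi}{\mu(P)}.
\end{equation}
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) Condition \eqref{eq:cover} gives $\log(q-1)+D_\alpha(W_u\|Q/\tau)\le uC_0+\log\tau$. Average over $u$ and use \eqref{eq:IsQ} and $\mu(P)\ge1$.

(b) Let $Q$ attain the minimum in \eqref{eq:IsQ}, and let $F_u$ be the left side of \eqref{eq:cover}. H\"older's inequality gives $\sum_ua_uF_u\le\Psi^\alpha$. By Jensen's inequality,
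\begin{align*}
 &\log(q-1)+I_s(P)-\mu(P)C_0\\
 &\quad=\frac{-1}{1-\alpha}\sum_uP(u)\log\frac{F_u}{\pi_u^{1-\alpha}}
 \ge\frac{-1}{1-\alpha}\log\frac{\Psi^\alpha}\Phi.
\end{align*}
Multiply by $s/\mu(P)$.
\end{IEEEproof}

The next proof uses a perturbation and the data-processing inequality in the same way as the criterion for $C=C_0$ in \cite[Thm~3]{kov26}, with R\'enyi divergence in place of relative entropy.

\begin{proposition}
\label{prop:cutoff}
We have $K(s)\ge C_0$ for all $s>0$. The inequality is strict if
\begin{equation}
\label{eq:strict}
 p_0^{r\ell+1}p_r^s<\rho^{r\ell s},
\end{equation}
and for $r=1$ it is strict only in this case. Consequently $C>C_0$, and $0<E(R)<\infty$ exactly when $C_0<R<C$. For $r=1$, the cutoff rate $K(1)$ equals $C_0$ if and only if $\theta\le1$.
\end{proposition}
\begin{IEEEproof}
Let $Q=\sum_{b\in\B}\pi_bW_b$, a probability distribution. Take $a_b=\pi_b^\alpha$ for $b\in\B$, and $a_u=0$ otherwise. The $W_b$ have disjoint supports, so $\Phi=\Psi=1$. Applying \eqref{eq:lower} to finite truncations of these weights gives $K(s)\ge C_0$.

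Suppose that $Q$ violates \eqref{eq:cover} at some $u$. The right derivative of $(1+s)\log\Phi-\log\Psi$ with respect to $a_u$ is $(1+s)(\pi_u^{1-\alpha}-F_u)>0$. A small increase of $a_u$, followed by a sufficiently long truncation, then gives $K(s)>C_0$.

Now let $b\in\B$ and $u=(r\ell+1)b$. The smallest point of the support of $W_u$ is the largest point of the support of $W_b$. All its other points lie in the support of $W_{u+\ell}$, and $u+\ell\in\B$. H\"older's inequality, applied to these other points, gives
\[
 \frac{F_u}{\pi_u^{1-\alpha}}\le\big(p_0^{r\ell+1}p_r^s\rho^{-r\ell s}\big)^{\alpha b}+\rho^{\ell(1-\alpha)}.
\]
Under \eqref{eq:strict} this is less than $1$ for large $b$, so $K(s)>C_0$. Since \eqref{eq:strict} holds for small $s$, we have $C>C_0$. The statement about $E$ follows from \eqref{eq:main}.

Finally, let $r=1$ and suppose that \eqref{eq:strict} fails. Then
\[
 D_\alpha(W_{1+\ell}\|W_1)=-\log\big(p(1-p)^{(\ell+1)/s}\big)\le\ell C_0.
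\]
Every $u$ equals $b+k\ell$ with $b=f(u)$ and $0\le k\le b$. With $W_0$ the point mass at zero, we have the convolution identities $W_u=W_{b-k}*W_{1+\ell}^{*k}$ and $W_b=W_{b-k}*W_1^{*k}$. Additivity and data processing give $D_\alpha(W_u\|W_b)\le k\ell C_0$. Therefore $D_\alpha(W_u\|Q)\le k\ell C_0-\log\pi_b=-\log\pi_u$, which is \eqref{eq:cover}. Lemma~\ref{lem:cert}(a) gives $K(s)\le C_0$.
\end{IEEEproof}

\begin{remark}[Evaluating the exponent]
Let $K_L(s)$ be the maximum in \eqref{eq:K} over distributions on $\{1,\ldots,L\}$. This is a finite-dimensional maximization of a concave function divided by a linear one. If $\varepsilon_L=\sum_{u>L}\pi_u<1$, then
\[
 0\le K(s)-\max\{C_0,K_L(s)\}\le-\log(1-\varepsilon_L).
\]
Indeed, given $P$, let $Q'$ be optimal in \eqref{eq:IsQ} for $P$ conditioned on $u\le L$, and use $Q=(1-\varepsilon_L)Q'+\sum_{u>L}\pi_uW_u$. The divergences with $u\le L$ increase by at most $-\log(1-\varepsilon_L)$, and those with $u>L$ are at most $uC_0-\log(q-1)$. The truncation error is thus $O(\rho^L)$, uniformly in $s$.\myqed
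\end{remark}

\subsection{Channels for Which the Bounds Coincide}

Since $\B$ contains $1,\ldots,\ell$ but not $\ell+1$, summing geometric series in \eqref{eq:rho} gives
\begin{equation}
\label{eq:rhobounds}
 (q-1)(1-\rho)\rho^{\ell+1}\le q\rho-1\le(q-1)\rho^{\ell+1}\le\rho^\ell.
\end{equation}
Fix the law $p_0,\ldots,p_r$. As $\rho\le1/(q-1)$, formula \eqref{eq:exact} holds for all $q\ge1+\beta^{-1/\ell}$. If instead $q$ is fixed and $\ell\to\infty$, then $C_0\to\log q$ and $\theta\to\log(1/p_0)/\log q$. So \eqref{eq:exact} also holds for all large $\ell$ when $p_0>1/q$.

For $r=1$ the condition $\theta\le1$ reads
\begin{equation}
\label{eq:r1}
 p(1-p)^{\ell+1}\ge\rho^\ell.
\end{equation}
Table~\ref{tab:p} shows that the parameters need not be large. The left side of \eqref{eq:r1} is unimodal in $p$, so each row is checked at its two endpoints.

\begin{table}[t]
\centering
\caption{Channels with $r=1$ whose reliability function is given by \eqref{eq:exact}}
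\label{tab:p}
\begin{tabular}{cccc}
\hline
$q$&$\ell$&upper bound on $\rho$&range of $p$\\
\hline
$2$&$5$&$0.5087$&$[0.046,\,0.30]$\\
$2$&$10$&$0.5003$&$[0.001,\,0.42]$\\
$4$&$2$&$0.2638$&$[0.10,\,0.47]$\\
$4$&$3$&$0.2531$&$[0.018,\,0.59]$\\
$4$&$5$&$0.2502$&$[0.001,\,0.66]$\\
$8$&$1$&$0.1402$&$[0.25,\,0.42]$\\
$256$&$1$&$1/255$&$[0.004,\,0.93]$\\
\hline
\end{tabular}
\end{table}

The bounds $E_1$ and $E_\theta$ can also coincide when $\theta>1$. This allows us to cover every duplication length over the DNA alphabet.

\begin{proposition}
\label{prop:dna}
Let $q=4$ and $r=1$. Formula \eqref{eq:exact} holds for all $\ell\ge2$ and $p\in[0.10,0.47]$. It also holds for $\ell=1$ and all $p$ in a neighborhood of $2/5$.
\end{proposition}
\begin{IEEEproof}
For $\ell\ge2$ we have $\rho<0.2638$. On the stated interval, $p(1-p)^3\ge0.2638^2$ and $1-p>0.2638$, so \eqref{eq:r1} holds.

Let $\ell=1$ and $p=2/5$. Here $\B=\{1,3,7,15,\ldots\}$, $\rho=0.304778\ldots$, and $1<\theta<1.64$. Apply Lemma~\ref{lem:cert}(a) with $s=1$ and
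\[
 Q=\pi_1W_1+\pi_3W_3+0.00123\,W_6\mathbf 1_{\{y\ge7\}}+\sum_{u\ge8}\pi_uW_u.
\]
Condition \eqref{eq:cover} is immediate for $u=1$, $u=3$ and $u\ge8$. The other five cases are sums of at most seven terms:
\[
\begin{array}{c|ccccc}
 u&2&4&5&6&7\\\hline
 F_u>&0.533&0.204&0.105&0.0493&0.029\\
 \sqrt{\pi_u}<&0.528&0.161&0.089&0.0491&0.028
\end{array}
\]
The mass of $Q$ lies between $1$ and $1.0008$. Thus $K(1)<C_0+0.0008$.

Next apply Lemma~\ref{lem:cert}(b) with $s=1/3$ and
\[
 (a_1,a_2,a_3,a_7)=(0.909,\ 0.07,\ 0.115,\ 0.0045),
\]
all other weights being zero. One finds $\Phi>1.00254$, $\Psi<1.00133$ and $\mu(P)<1.18$. Hence $\frac13(K(\frac13)-C_0)>0.0017$.

For $1\le s\le\theta$ and $R>C_0$, these two estimates give
\begin{align*}
 s\big(K(s)-R\big)&\le1.64\cdot0.0008-(R-C_0)\\
 &<0.0017-\tfrac13(R-C_0)<\tfrac13\big(K(\tfrac13)-R\big).
\end{align*}
So $E_\theta(R)=E_1(R)$, and Theorem~\ref{thm:main} gives \eqref{eq:exact}. The finitely many numerical inequalities used are strict and continuous in $p$, so they persist near $2/5$.
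\end{IEEEproof}

\section{Large Alphabets and Long Duplications}
\label{sec:large}

If duplications are very rare or almost certain, then $\theta>1$ and the two bounds of Theorem~\ref{thm:main} may differ. We now show that in the following asymptotic regimes it is the upper bound that is attained. Let $\Delta\defeq\log q-C_0$ be the redundancy per symbol of the optimal zero-error codes.

\begin{theorem}
\label{thm:large}
Fix $\delta\in(0,1)$. Consider a sequence of channels with $r=1$ and $q^\ell\to\infty$, in which $p\in(0,1)$ may vary. Suppose that $\ell$ is bounded, or that $p\le1/3$ throughout. Then, uniformly for $C_0<R\le C_0+\delta\Delta$,
\begin{equation}
\label{eq:large1}
 E(R)=(1-o(1))\,E_\theta(R).
\end{equation}
If in addition $\liminf\theta>1$, then in the same range
\begin{equation}
\label{eq:large2}
 E(R)=(1-o(1))\,\theta\,(\log q-R).
\end{equation}
\end{theorem}
\begin{IEEEproof}
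We first derive an expurgated bound. Let $Z(u,u')=\sum_y\sqrt{W_u(y)W_{u'}(y)}$, and define $Z(\bx,\bx')$ in the same way for words. The latter is zero unless the two words have the same sequence of non-zero symbols, and then it is the product of the values $Z$ for corresponding blocks. For $s\ge1$ put
\begin{equation}
\label{eq:eta}
 \eta=2(q-1)\sum_{u\ge1}\sum_{k\ge1}q^{-u-k\ell/2}Z(u,u+k\ell)^{1/s}.
\end{equation}
We claim that, if $\eta<1$, then
\begin{equation}
\label{eq:exp}
 E(R)\ge s\big(\log q-R+\log(1-\eta)\big).
\end{equation}

To see this, let $z=(1-\eta)/q$ and
\[
 G=(q-1)\sum_{u,u'}z^{(u+u')/2}Z(u,u')^{1/s}.
\]
The terms with $u=u'$ sum to $(q-1)z/(1-z)\le1-\eta$, and the others sum to at most $\eta$. So $G\le1$. Grouping the pairs of inputs of length exactly $n$ by their number of blocks $w$ gives
\[
 z^n\sum_{\bx,\bx'}Z(\bx,\bx')^{1/s}\le\sum_{w=1}^nG^w\le n.
\]
There are at least $q^n/2$ such inputs. For two of them drawn independently and uniformly, the mean of $Z^{1/s}$ is therefore at most $\bar Z=4n(q(1-\eta))^{-n}$.

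Draw $2M$ words in this way, where $M=\lceil e^{nR}\rceil$. Under maximum-likelihood decoding, with ties counted as errors, the $i$th word has error probability $\epsilon_i\le\sum_{j\ne i}Z(\bx_i,\bx_j)$. As $s\ge1$, the mean of $\epsilon_i^{1/s}$ is at most $2M\bar Z$. Hence some realization contains $M$ words with $\epsilon_i\le(4M\bar Z)^s$. If this bound is less than $1$, these words are distinct. This proves \eqref{eq:exp}.

Next we estimate $Z$. Blocks of lengths $u$ and $u+k\ell$ can produce the same output only if at least $k$ symbols of the shorter block receive an insertion and at least $k(\ell+1)$ symbols of the longer block do not. These events have probabilities at most $2^up^k$ and $2^{u+k\ell}(1-p)^{k(\ell+1)}$, respectively. The Cauchy--Schwarz inequality on the common support gives
\begin{equation}
\label{eq:Z}
 Z(u,u+k\ell)^2\le\min\big\{2^up^k,\ 4^u(2^\ell\beta)^k\big\}.
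\end{equation}

We also need two facts about $\rho$. For $r=1$, \eqref{eq:rho} gives $\rho\le\min\{2/3,1/(q-1)\}\le q^{-1/2}$. Hence $\ell\rho^\ell\to0$, and \eqref{eq:rhobounds} yields
\begin{equation}
\label{eq:Delta}
 (q\rho)^\ell\to1,\qquad\Delta=\log(q\rho)\ge\log\big(1+q^{-\ell}/6\big).
\end{equation}

Now fix $\varepsilon>0$. For the channels of the sequence with $\theta\le1+\varepsilon$, Theorem~\ref{thm:main} gives $E(R)\ge E_\theta(R)/(1+\varepsilon)$. For the others, take $s=\theta/(1+\varepsilon)>1$, so that
\[
 \beta^{1/s}=\rho^{\ell(1+\varepsilon)}=O\big(q^{-\ell(1+\varepsilon)}\big).
\]
If $\ell$ is bounded, then eventually $q\ge3$, and the second bound in \eqref{eq:Z} gives
\[
 \eta\le8\sum_{k\ge1}\big(2^\ell q^{-\ell}\beta^{1/s}\big)^{k/2}.
\]
If $p\le1/3$, then $\theta>1$ implies $p<(3/2)^{\ell+1}\rho^\ell=O((3/(2q))^\ell)$. Hence $(\ell+1)p\to0$, and eventually $p\le2\beta$. The first bound in \eqref{eq:Z} then gives
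\[
 \eta\le5\sum_{k\ge1}\big(2q^{-\ell}\beta^{1/s}\big)^{k/2}.
\]
In both cases $\eta=O(q^{-\ell(1+\varepsilon/2)})$, which is $o(\Delta)$ by \eqref{eq:Delta}. Since $\log q-R\ge(1-\delta)\Delta$, \eqref{eq:exp} becomes
\[
 E(R)\ge(1-o(1))\,\frac\theta{1+\varepsilon}\,(\log q-R).
\]
On the other hand, Theorem~\ref{thm:main} and $K\le\log q$ give $E(R)\le E_\theta(R)\le\theta(\log q-R)$. As $\varepsilon$ is arbitrary, \eqref{eq:large1} follows. If $\liminf\theta>1$ and $\varepsilon$ is small, then all but finitely many channels have $\theta>1+\varepsilon$, and \eqref{eq:large2} follows as well.
\end{IEEEproof}

For example, let $\ell=1$ and $p=q^{-a}$ with $a>1$ fixed. Then $\theta\to a$, and $\Delta\sim1/q$ by \eqref{eq:rhobounds}. Saving a fixed fraction $\delta\in(0,1)$ of the redundancy of the zero-error codes thus leaves an optimal exponent of $(1+o(1))\,a(1-\delta)/q$. The random-coding exponent at that rate is at most $(1+o(1))(1-\delta)/q$, so the factor $\theta$ in \eqref{eq:main} cannot be reduced in general.

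\end{document}
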